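\documentclass[12pt]{article}
\usepackage{palatino,amsfonts,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\logit}{\operatorname{logit}_{\varepsilon}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Ergodicity of individual adaptation: a short proof from a one-step identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Individual adaptation is an adaptive Markov chain Monte Carlo method for Bayesian variable selection. Griffin, {\L}atuszy\'nski and Steel showed that it is ergodic and satisfies a weak law of large numbers by appealing to the general theory of adaptive samplers. We give a short proof from first principles, which covers the accelerated and parallel tempering versions as well. Ergodicity follows from a one-step identity for test functions of both the model and the tuning parameters. The same identity gives the law of large numbers, because a running average can be treated as one more tuning parameter. No coupling, martingale or Poisson equation is needed.
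\end{abstract}

\section{Introduction}

In a linear regression with $p$ candidate variables, a model is a vector $\gamma\in M=\{0,1\}^p$ recording which variables are used. Under a conjugate prior the marginal likelihood $p(y\vert\gamma)$ has a closed form, and inference rests on the posterior distribution
\[
\pi(\gamma)\propto p(y\vert\gamma)\,p(\gamma),\qquad\gamma\in M,
\]
where both factors are positive and finite. The space $M$ is usually too large to enumerate. \cite{GLS14} proposed to explore it with the individual adaptation algorithm, a Metropolis-Hastings sampler which learns $2p$ tuning parameters as it runs \citep[see also][]{GLS21}. Their Theorem 1 states that this sampler and its accelerated versions are ergodic and obey a weak law of large numbers. Their Theorem 2 states the same under parallel tempering.

The original proofs pass most of the work to other papers. A minorisation gives simultaneous uniform ergodicity, and a lemma of \cite{LRR13} transfers diminishing adaptation from the proposals to the transition kernels. The conclusions are then taken from two theorems of \cite{RR07} and, under tempering, from two theorems of \cite{AI13}.

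There are two main ways of proving such general theorems. The first compares the sampler, over a window of many iterations, with a Markov chain whose parameter is frozen. \cite{HST01} and \cite{AR05} combine this comparison with limit theory for mixingales. \cite{RR07} carry it out by coupling, and obtain the weak law by coupling successive blocks of the run. \cite{FMP11} allow the invariant distribution to depend on the parameter, and \cite{Ch26} reduces conditions on the parameters to the coupling argument. The second way, due to \cite{AM06}, solves a Poisson equation, bounds the dependence of its solution on the parameter and extracts a martingale from the ergodic average. \cite{LV24} give an accessible account. This decomposition concerns averages and does not by itself give convergence of the distribution at time $i$.

This paper proves both theorems by following only the expectations $\E\,g(\theta_i,x_i)$, where $\theta_i$ is the parameter and $x_i$ is the state. Up to a vanishing error, advancing time by one iteration is the same as applying the transition matrix to $g$. The first operation does not change an upper limit, while the second contracts centred functions. So the expectation of a centred function tends to zero, which gives ergodicity. Next, the running average changes by $O(1/i)$ at iteration $i$, and so it may be included in $\theta_i$. The result just obtained then says that the average is asymptotically orthogonal to its newest term, and expanding a square gives the weak law.

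Several ingredients are old. The contraction is Doeblin's \citep[see][]{RR04}. Our minorisation is a variant of the one in \cite{GLS14}, put in the form used for independence samplers by \cite{MT96}. Functions of both state and parameter appear in \citet[Theorem 2.7]{FMP11} and in stochastic averaging \citep{Ku92}, and our use of them is an analytic substitute for the frozen chain. The running mean is already an adapted parameter in \cite{HST01}, where it helps to tune the proposal. We have not seen it used to deduce the law of large numbers from the convergence of expectations.

Section~\ref{sec:ia} recalls the algorithm and Section~\ref{sec:var} its variants. Section~\ref{sec:erg} states the results and Section~\ref{sec:disc} comments on the method. The Appendix contains the complete proofs, which rely on none of the works cited above.

\section{The individual adaptation algorithm}\label{sec:ia}

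Fix $0<\varepsilon<1/2$. The tuning parameter is $\eta=(A,D)\in\Delta_\varepsilon=[\varepsilon,1-\varepsilon]^{2p}$. From the current model $\gamma$, a proposal $\gamma'$ is formed by treating the variables independently: variable $j$ is added with probability $A_j$ if it is absent, and deleted with probability $D_j$ if it is present. The proposal probability $q_\eta(\gamma,\gamma')$ is thus a product of $p$ factors of the form $A_j$, $1-A_j$, $D_j$ or $1-D_j$, and
\begin{equation}\label{eq:q}
q_\eta(\gamma,\gamma')\geq\varepsilon^p .
\end{equation}
The proposal is accepted with probability
\[
a=a_\eta(\gamma,\gamma')=\min\left\{1,\frac{\pi(\gamma')\,q_\eta(\gamma',\gamma)}{\pi(\gamma)\,q_\eta(\gamma,\gamma')}\right\}.
\]

The {\bf individual adaptation (IA) algorithm} then updates $\eta$ on the scale $\logit v=\log\{(v-\varepsilon)/(1-v-\varepsilon)\}$. At iteration $i$ it adds $\phi_i(a-\tau)$ to $\logit A_j$ for each variable proposed for addition, and to $\logit D_j$ for each variable proposed for deletion. (A coordinate started at $\varepsilon$ or $1-\varepsilon$ stays there.) Here $\tau\in(0,1)$ is a target rate and the step sizes $\phi_i\geq0$ are deterministic. \cite{GLS14} take $\phi_i=O(i^{-\lambda})$ with $1/2<\lambda\leq1$. We will need only $\phi_i\to0$.

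\section{Accelerated and tempered algorithms}\label{sec:var}

{\bf Reverse acceptance probability acceleration (RAPA)} with weight $w\in[0,1]$ multiplies the above increment by $1-wa$, and gives the other member of the pair $(A_j,D_j)$ the increment $\phi_i\,wa\,\{a_\eta(\gamma',\gamma)-\tau\}$. With or without RAPA, no logit changes by more than $\phi_i$. The inverse of $\logit$ is $z\mapsto\varepsilon+(1-2\varepsilon)/(1+e^{-z})$, whose slope is less than one. So the updated value $\eta'$ satisfies
\begin{equation}\label{eq:step}
\eta'\in\Delta_\varepsilon,\qquad|\eta'-\eta|\leq\phi_i ,
\end{equation}
where $|\cdot|$ is the maximum norm. Nothing else about the updates will be used.

{\bf Multiple chain acceleration (MCA)} runs $r$ copies of the sampler with shared tuning parameters. In each iteration the copies move in turn, and the parameters are updated after each move. Without MCA we put $r=1$.

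{\bf Parallel tempering (PT)} uses the distributions
\[
\pi_t(\gamma)\propto e^{t\ell(\gamma)}p(\gamma),\qquad\ell(\gamma)=\log p(y\vert\gamma).
\]
Each copy now holds $m\geq2$ models $\gamma^1,\dots,\gamma^m$. Level $k$ has its own parameter $\eta_k$ and temperature $t_k$, with $t_m=1$. In each iteration a copy makes an IA move with target $\pi_{t_k}$ at every level $k$. It then draws $k$ uniformly from $\{1,\dots,m-1\}$ and swaps $\gamma^k$ with $\gamma^{k+1}$ with probability
\begin{equation}\label{eq:swap}
a=\min\left\{1,\exp\left[(t_{k+1}-t_k)\{\ell(\gamma^k)-\ell(\gamma^{k+1})\}\right]\right\}.
\end{equation}
Finally, one of the gaps between temperatures is changed by $\zeta_i(a-\hat a)$, where $\hat a\in(0,1)$ and $\zeta_i\geq0$ is another deterministic step size, and $t_1,\dots,t_{m-1}$ are recomputed by summing gaps. We use only that $t_m$ remains $1$ and that no temperature changes by more than $\zeta_i$. The temperatures are meant to lie in $(0,1]$, but this recursion does not enforce it, so we allow them to take any real values.

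\section{Ergodicity of the algorithms}\label{sec:erg}

Let $\Gamma_i\in M^r$ list the models held by the $r$ copies after $i$ iterations. Under tempering these are the models at level $m$, which is the level that targets the posterior. An algorithm is ergodic if
\begin{equation}\label{eq:erg}
\max_{B\subseteq M^r}\left|\PP(\Gamma_i\in B)-\pi^{\otimes r}(B)\right|\longrightarrow0,
\end{equation}
and it satisfies the weak law of large numbers if
\begin{equation}\label{eq:wlln}
\frac1n\sum_{i=1}^nf(\Gamma_i)\longrightarrow\pi^{\otimes r}(f)\quad\text{in probability, for every }f:M^r\to\R .
\end{equation}
Both are required for all starting values of the models and the parameters.

All the algorithms have the following form. There is a state $x$ in a finite set $S$ and a parameter $\theta\in\Theta\subseteq\R^d$, with values $(\theta_i,x_i)$ after $i$ iterations. An iteration consists of $s$ moves, with stochastic matrices $K^{(1)}_\theta,\dots,K^{(s)}_\theta$. A move with matrix $K_\theta$ takes the current pair $(\theta,x)$ to a pair $(\theta',x')$ such that, given the whole past, $x'$ has distribution $K_\theta(x,\cdot)$. The value $\theta'$ may depend on the past, on $x'$ and on any other randomness, such as a rejected proposal. Put $P_\theta=K^{(1)}_\theta\cdots K^{(s)}_\theta$. We will check three conditions.
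\begin{itemize}
\item[(a)] The entries of $K^{(1)}_\theta,\dots,K^{(s)}_\theta$ are Lipschitz functions of $\theta$.
\item[(b)] There are constants $\delta_i\to0$ such that $|\theta'-\theta|\leq\delta_i$ for every move of iteration $i$.
\item[(c)] There are distributions $\mu_\theta$ on $S$ and a constant $\beta>0$ such that $\mu_\theta P_\theta=\mu_\theta$ and $P_\theta(x,z)\geq\beta\mu_\theta(z)$ for all $\theta$, $x$ and $z$.
\end{itemize}
A {\it test function} is a bounded function $g:\Theta\times S\to\R$ which is Lipschitz in $\theta$. We write $\|g\|=\sup|g|$, and call $g$ {\it centred} if $\sum_x\mu_\theta(x)g(\theta,x)=0$ for every $\theta$.

\begin{lemma}\label{lem}
Under (a)--(c), every centred test function $g$ satisfies
\[
\text{(i)}\quad\E\,g(\theta_i,x_i)\to0,\qquad\qquad
\text{(ii)}\quad\frac1n\sum_{i=1}^ng(\theta_i,x_i)\to0\ \text{ in mean square.}
\]
\end{lemma}

The lemma yields the two theorems of \cite{GLS14}. We begin with the untempered algorithms.

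\begin{theorem}\label{thm:ia}
If $\varepsilon>0$ and $\phi_i\to0$, then \eqref{eq:erg} and \eqref{eq:wlln} hold for IA, RAPA-IA, MCA-IA and MCA-RAPA-IA.
\end{theorem}

Under tempering the full state $x_i$ lies in $(M^m)^r$, and its target
\[
\mu_\theta=\nu_\theta^{\otimes r},\qquad\nu_\theta=\pi_{t_1}\otimes\dots\otimes\pi_{t_m},
\]
moves with the parameter $\theta=(\eta_1,\dots,\eta_m,t_1,\dots,t_{m-1})$.

\begin{theorem}\label{thm:pt}
If $\varepsilon>0$, $\phi_i\to0$ and $\zeta_i\to0$, then \eqref{eq:erg} and \eqref{eq:wlln} hold for IA-PT, RAPA-IA-PT, MCA-IA-PT and MCA-RAPA-IA-PT. More generally, (i) and (ii) hold with $g(\theta,x)=f(x)-\mu_\theta(f)$ for every function $f$ of the full state.
\end{theorem}

In particular, when the temperatures are held fixed, ergodicity and the weak law hold jointly for all levels.

\section{Discussion}\label{sec:disc}

The proof never constructs a second process, divides the run into blocks or estimates a correlation between distant times. Nor does it need a law of large numbers for Markov chains or martingales. Its only probabilistic step is to condition on the past for a single move.

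Letting the test function depend on $\theta$ also removes the need for separate treatment of the variants. The parameters may change between the moves of one iteration, as they do under MCA, and the target may change with the parameters, as it does under PT. Since our constant $\beta$ does not involve the target, the temperatures need not be confined to a compact set.

The argument has its limits. The constant $\beta$ is exponentially small in $p$, as in the original proof, so it says nothing useful about mixing times. We have not considered strong laws or central limit theorems, for which the martingale method is the natural tool, nor the sequential Monte Carlo version of the algorithm, which lies outside the two theorems.

\appendix
\section{Proofs of the ergodicity results}

\begin{proof}[Proof of Lemma~\ref{lem}]
(i) For a move with matrix $K_\theta$ and any test function $g$, put
\[
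Kg(\theta,x)=\sum_zK_\theta(x,z)\,g(\theta,z).
\]
By (a) this is again a test function. If the move takes $(\theta,x)$ to $(\theta',x')$ during iteration $i$, then (b) and conditioning on the past give
\[
\E\,g(\theta',x')=\E\,g(\theta,x')+O(\delta_i)=\E\,Kg(\theta,x)+O(\delta_i).
\]
Applying this to the $s$ moves of the iteration, from last to first, we obtain
\begin{equation}\label{eq:one}
\E\,g(\theta_i,x_i)=\E\,Pg(\theta_{i-1},x_{i-1})+O(\delta_i),
\end{equation}
where the implied constant depends on $g$ but not on $i$. Hence the quantity $L(g)=\limsup_i|\E\,g(\theta_i,x_i)|$ satisfies $L(g)=L(Pg)$.

If $g$ is centred, then by (c) so is $Pg$, and
\[
|Pg(\theta,x)|=\Big|\sum_z\{P_\theta(x,z)-\beta\mu_\theta(z)\}\,g(\theta,z)\Big|\leq(1-\beta)\|g\|,
\]
since the weights in braces are non-negative with sum $1-\beta$. Therefore $L(g)=L(P^kg)\leq(1-\beta)^k\|g\|$ for every $k$, and so $L(g)=0$.

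(ii) Write $g_i=g(\theta_i,x_i)$, $u_0=0$ and $u_i=(g_1+\dots+g_i)/i$. Adjoin the running average to $\theta$ as a new coordinate $u\in[-\|g\|,\|g\|]$, which is ignored by the matrices and updated in the last move of each iteration. Since $|u_i-u_{i-1}|\leq2\|g\|/i$, conditions (a)--(c) still hold. For the enlarged parameter, $u\,g(\theta,x)$ is a centred test function, so (i) gives $\E(u_ig_i)\to0$. Summing
\[
(iu_i)^2-\{(i-1)u_{i-1}\}^2=2i\,u_ig_i-g_i^2\leq2i\,u_ig_i
\]
over $i\leq n$, taking expectations and dividing by $n^2$, we conclude that
\[
\E\,u_n^2\leq\frac2n\sum_{i=1}^n|\E(u_ig_i)|\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ia}]
Let $H_{\eta,t}$ be the transition matrix of an IA move with target $\pi_t$. Only $t=1$ is needed here, but we allow any $t\in\R$ for use in the next proof. We have
\begin{equation}\label{eq:H}
H_{\eta,t}(\gamma,\gamma')\geq\min\left\{q_\eta(\gamma,\gamma'),\ \frac{\pi_t(\gamma')}{\pi_t(\gamma)}\,q_\eta(\gamma',\gamma)\right\}\geq\varepsilon^p\,\pi_t(\gamma')
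\end{equation}
by \eqref{eq:q}. The first inequality is an equality when $\gamma'\neq\gamma$, so $\pi_t(\gamma)H_{\eta,t}(\gamma,\gamma')$ is symmetric and $\pi_t$ is invariant.

On $\Delta_\varepsilon$ the polynomial $q_\eta(\gamma,\gamma')$ is Lipschitz in $\eta$, and by \eqref{eq:q} so is its logarithm. The logarithm of the Metropolis-Hastings ratio,
\[
t\{\ell(\gamma')-\ell(\gamma)\}+\log\frac{p(\gamma')\,q_\eta(\gamma',\gamma)}{p(\gamma)\,q_\eta(\gamma,\gamma')},
\]
is therefore Lipschitz in $(\eta,t)$. As $z\mapsto\min\{1,e^z\}$ is bounded and Lipschitz, the off-diagonal entries of $H_{\eta,t}$ are Lipschitz. So are the diagonal entries, since each row sums to one.

Now take $S=M^r$ and $\theta=\eta$. Each of the $r$ moves applies $H_{\eta,1}$ to one copy, which gives (a), and \eqref{eq:step} gives (b). Since $P_\theta=H_{\eta,1}^{\otimes r}$, condition (c) holds by \eqref{eq:H} with $\mu_\theta=\pi^{\otimes r}$ and $\beta=\varepsilon^{pr}$. Apply Lemma~\ref{lem} to $g=f-\pi^{\otimes r}(f)$. Part (i), with $f$ ranging over the indicators of the finitely many sets $B$, gives \eqref{eq:erg}. Part (ii) and Chebyshev's inequality give \eqref{eq:wlln}.
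\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pt}]
Take $S=(M^m)^r$ and $\Theta=\Delta_\varepsilon^m\times\R^{m-1}$, and let $W_\theta$ be the matrix of the swap move on $M^m$. The exponent in \eqref{eq:swap} is affine in $\theta$, so the entries of $W_\theta$ are Lipschitz, as are those of $H_{\eta_k,t_k}$. This gives (a), and (b) holds with $\delta_i=\max\{\phi_i,\zeta_i\}$.

The swap proposal is symmetric and \eqref{eq:swap} is its Metropolis acceptance probability for $\nu_\theta$, so $\nu_\theta W_\theta=\nu_\theta$. The matrix $Q_\theta=H_{\eta_1,t_1}\otimes\dots\otimes H_{\eta_m,t_m}$ also preserves $\nu_\theta$, and by \eqref{eq:H} each of its rows dominates $\varepsilon^{pm}\nu_\theta$. Hence each row of $Q_\theta W_\theta$ dominates $\varepsilon^{pm}\nu_\theta W_\theta=\varepsilon^{pm}\nu_\theta$. Since $P_\theta=(Q_\theta W_\theta)^{\otimes r}$, condition (c) holds with $\beta=\varepsilon^{pmr}$.

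The derivative $\partial_t\pi_t(\gamma)=\pi_t(\gamma)\{\ell(\gamma)-\pi_t(\ell)\}$ is bounded, so $g(\theta,x)=f(x)-\mu_\theta(f)$ is a centred test function for every $f:S\to\R$, and Lemma~\ref{lem} applies. If $f$ depends only on the models at level $m$, then $\mu_\theta(f)=\pi^{\otimes r}(f)$ because $t_m=1$, and \eqref{eq:erg} and \eqref{eq:wlln} follow as before.
\end{proof}

\end{document}
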